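# How Much Can IPW Be Improved Without a Disease Model? Sharp Bounds for a Secondary Outcome in Case-Control Studies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sampling fractions of a case-control study are known, inverse probability weighting (IPW) estimates the population regression of a secondary outcome. Sofer, Cornelis, Kraft and Tchetgen Tchetgen added a control function built from a model for disease risk, and showed that it brings no gain if the risk is unrestricted. We keep the risk nonparametric, but assume a parametric, nonvanishing selection bias function and $K$ error moments that do not depend on covariates or disease status. For a linear regression and a risk of Hölder smoothness $s$ in $d$ covariates, we find the exact local minimax variance under regularity conditions, except at $s=d/4,d/6,\ldots$. With only a mean restriction, the semiparametric efficiency bound is attained if $s>d/4$, whereas optimally weighted IPW is minimax if $s<d/4$. At homoscedastic normal errors, the information is given by the convergents of a single continued fraction. It follows that, with unrestricted risk, no estimator can uniformly reduce the IPW variance by a factor larger than $1.298\ldots$, even if the errors are known to be homoscedastic and normal. This constant is sharp. In the same normal model, any $s>0$ allows arbitrarily large gains.

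## 1 Introduction

Data from a case-control study are often reused to study a second trait, such as body mass index in a genetic study of type 2 diabetes. Since cases are oversampled, the regression of that trait in the sample generally differs from its regression in the population.

IPW removes the discrepancy using only the sampling fractions (Monsees et al., 2009). Lin and Zeng (2009), Wei et al. (2013) and Ma and Carroll (2016) work instead with a logistic model for disease given the covariates and the secondary outcome. Tchetgen Tchetgen (2014) wrote the conditional mean in terms of the population regression, the disease risk $p(X)$, and a *selection bias function* $\gamma(X)$, which is the difference in mean outcome between cases and controls. Sofer et al. (2017) used this parameterization to add a control function to the IPW equation. Their gain comes from a model for $p$. By their Corollary 1, no regular asymptotically linear estimator improves on IPW when $p$ is unrestricted.

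Their estimator also fits a parametric $\gamma$, but only as a working model. If that model is taken to be true, a tangent space calculation promises a gain over IPW with $p$ left nonparametric, and the promised factor can be arbitrarily large. We determine how much of it can be achieved uniformly near a given law. Under the conditions of Section 2, the results are as follows.

1. If only the error mean is restricted, the whole gain is available when $s>d/4$ and none of it when $s<d/4$. This holds for the identity, log and logit links.
2. For the identity link with $K$ constant error moments, we give a lower bound and an estimator that attains it, for every $s$ other than $d/4,\ldots,d/(2K+2)$.
3. At homoscedastic normal errors, the factor by which optimally weighted IPW can be improved is unbounded if $s>d/(2K+2)$. If $s<d/(2K+2)$, its supremum is
$$
c_K=\sup_{\lambda>0}\Big(1+\frac1\lambda\Big)\Big(1-\frac1{e_K(\lambda)}\Big),\qquad e_K(\lambda)=\sum_{j=0}^K\frac{\lambda^j}{j!}. \tag{1}
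$$
Thus $c_1=1$ and $c_2=(1+\sqrt2)/2$. If normality is known and $p$ is unrestricted, the supremum is $c_\infty=1.298\ldots$.

Several earlier ideas enter the proofs. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds need not be attainable. Random bumps and the threshold $d/4$ are familiar from minimax rates for functionals (Birgé and Massart, 1995; Robins et al., 2009). Here the rate is always $n^{-1/2}$, and smoothness changes the constant. Our estimating functions are projected scores in the sense of Waterman and Lindsay (1996). Related work on higher-order orthogonality includes Mackey et al. (2018), Bonhomme et al. (2024) and, on its variance cost, Escanciano and Terschuur (2026). Removing a nuisance parameter exactly is the functional differencing of Bonhomme (2012). Our bias correction combines undersmoothing on separate folds (Newey and Robins, 2018) with a Taylor expansion in independent estimates (Koltchinskii and Li, 2023). To our knowledge, the exact minimax variances for this problem, the continued fraction and the constants (1) are new.

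Section 2 sets out the model, and Section 3 gives the lower bound and the estimator. Section 4 treats normal errors. Section 5 evaluates the bounds for the diabetes design, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Model

We observe $n$ independent copies of $O=(X,D,Y)$ from the law $Q$ of a sampled subject, where $D$ is disease status and $Y$ is the secondary outcome. Expectations refer to $Q$. The covariates are $X=(G,Z)$, with $G$ in a finite set and $Z\in[0,1]^d$, and they have density $f$.

Selection has probability $\pi(D)$, and $r=\pi(1)/\pi(0)$ is known. If $p(x)$ is the disease risk in the population, the risk in the sample is
$$
q(x)=\frac{rp(x)}{1-p(x)+rp(x)}.
$$
Following Tchetgen Tchetgen (2014), write
$$
Y=\mu(X)+\gamma(X)\{D-p(X)\}+\epsilon,\qquad \mu(x)=a(x)^T\beta,\quad \gamma(x)=b(x)^T\delta,
$$
where $a$ and $b$ are known. If $E(\epsilon\mid X,D)=0$, then $\mu$ is the population regression.

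For $1\le K<\infty$ and $s\ge0$, the model $\mathcal M(K,s)$ makes two assumptions. First,
$$
E(\epsilon^j\mid X,D)=\kappa_j,\qquad j=1,\ldots,K,
$$
where $\kappa_1=0$ and $\kappa_2,\ldots,\kappa_K$ are unknown constants. Second, $p$ has finite Hölder norm $\|p\|_{C^s}$ in $z$ for each value of $G$. For $s=0$ this only means that $p$ is measurable. Put $\theta=(\beta,\delta,\kappa_2,\ldots,\kappa_K)$. We use $K=\infty$ for the *normal model*, in which $\epsilon\mid X,D\sim N(0,\sigma^2)$ with $\sigma>0$, and $\theta=(\beta,\delta,\sigma^2)$.

With $w(D)=r^{-D}$, IPW rests on the identity $E\{w(D)(Y-\mu)\mid X\}=0$. Multiplying by the best function of $X$ gives the asymptotic variance
$$
V_{ipw}=\left[E\left\{aa^T\frac{\{E(w\mid X)\}^2}{E\{w^2(Y-\mu)^2\mid X\}}\right\}\right]^{-1}.
$$
All comparisons below are with this optimally weighted IPW.

For $K\ge2$ there are control functions that need no disease model. Since $Y-\mu-\gamma D=\epsilon-\gamma p$, the function
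$$
w(D)\big\{(Y-\mu)(Y-\mu-\gamma D)-\kappa_2\big\} \tag{2}
$$
has mean zero given $X$, whatever $p$ is.

To describe all the moment restrictions at once, let
$$
T=\big(D,\ DY,\ldots,DY^K,\ (1-D)Y,\ldots,(1-D)Y^K\big)^T,\qquad \Omega(x)=\operatorname{cov}(T\mid X=x).
$$
The model states that $E(T\mid X=x)=M\{x,p(x);\theta\}$, where $M(x,t;\theta)$ is a known function that is smooth in $(t,\theta)$.

Throughout, $Q_0$ is a law in the model that satisfies the following conditions. Its components carry the subscript 0.

- **(A1)** The functions $a,b,p_0$ are continuous, $0<p_0<1$, and $\gamma_0$ is nowhere zero. The density $f_0$ is bounded away from zero and infinity. The matrices $E(aa^T)$ and $E(bb^T)$ are nonsingular.
- **(A2)** If $K<\infty$, then $E(Y^{4K}\mid X)$ is bounded, and $\Omega_0$ is continuous and positive definite.
- **(A3)** If $K\ge2$, then $1/\{\gamma_0p_0(1-p_0)\}$ is not a linear combination of the components of $b$.

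For $b=1$, condition (A3) says that $p_0(1-p_0)$ is not constant.

## 3 Semiparametric theory

### 3.1 Local minimax variance

Fix a constant $C_0$ strictly larger than $\|p_0\|_{C^s}$, $\sup f_0$, $\sup 1/f_0$ and, if $K<\infty$, the bound in (A2). Let $\mathcal U_\rho$ consist of the laws in the model with
$$
|\theta-\theta_0|+\|f-f_0\|_\infty+\|p-p_0\|_\infty\le\rho,\qquad \|p\|_{C^s}\le C_0 .
$$
For $K<\infty$ we also require $\|\Omega-\Omega_0\|_\infty\le\rho$ and $E(Y^{4K}\mid X)\le C_0$.

A *loss* $\ell$ is a bounded, continuous, nonnegative function on $\mathbb R$ that is even and nondecreasing on $[0,\infty)$. For a contrast $l\ne0$, set
$$
\mathcal R_n(\rho)=\inf_{\hat\psi}\sup_{Q\in\mathcal U_\rho}E_Q\,\ell\big[\sqrt n\{\hat\psi-l^T\beta(Q)\}\big],
$$
where the infimum is over all estimators. We call $V$ the *local minimax variance* if, for all $l$ and $\ell$, both $\liminf_n\mathcal R_n(\rho)$ and $\limsup_n\mathcal R_n(\rho)$ tend to $E\ell\{N(0,l^TVl)\}$ as $\rho\downarrow0$.

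### 3.2 Tangent spaces of higher order

Neighbouring subjects are about $n^{-1/d}$ apart, so the risk can oscillate between them with amplitude about $n^{-s/d}$. The $j$th moment of this oscillation moves the mean of $T$ in the direction $\partial_t^jM$. The move exceeds the sampling error when $js<d/2$, which suggests treating these directions as nuisance directions.

For a finite integer $1\le k\le K+1$, define
$$
J_k=(\partial_tM,\ldots,\partial_t^kM),\qquad
P_k=\Omega^{-1}-\Omega^{-1}J_k(J_k^T\Omega^{-1}J_k)^{-1}J_k^T\Omega^{-1}.
$$
Then $P_kJ_k=0$, $P_k\Omega P_k=P_k$, and
$$
y^TP_ky=\min_{\alpha\in\mathbb R^k}(y+J_k\alpha)^T\Omega^{-1}(y+J_k\alpha). \tag{3}
$$
In the normal model, form $T$ with powers up to $\max(k,2)$, and let the $\kappa_j$ be the moments of $N(0,\sigma^2)$.

With $M_\theta=\partial M/\partial\theta^T$, the *information of order $k$* is
$$
\mathcal I_k=E(M_\theta^TP_kM_\theta),
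$$
evaluated at $Q_0$. Let $V_k$ be the $\beta$ block of $\mathcal I_k^{-1}$. Lemma 1 in the Appendix shows that all these inverses exist, with one exception. If $(K,k)=(1,2)$, then $\mathcal I_2=\operatorname{diag}(V_{ipw}^{-1},0)$, and we set $V_2=V_{ipw}$.

The matrix $V_1$ is the usual semiparametric efficiency bound (Chamberlain, 1992). It does not depend on $s$.

### 3.3 The lower bound

**Theorem 1.** *Assume (A1)–(A3). Let $k\le K+1$ be finite, and suppose that $k=1$ or $ks<d/2$. Then, for every $\rho>0$, contrast $l$ and loss $\ell$,*
$$
\liminf_{n\to\infty}\mathcal R_n(\rho)\ \ge\ E\ell\{N(0,l^TV_kl)\}. \tag{4}
$$
*If all components of $\theta$ other than $\beta$ are known, then (4) holds with $V_k$ replaced by the inverse of the $\beta$ block of $\mathcal I_k$.*

### 3.4 An estimator that attains the bound

Let $t(u)=u/\{u+r(1-u)\}$, so that $t(q)=p$. Given a pilot estimate $\tilde\Omega$, define
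$$
\phi(O;u,\theta)=M_\theta^TP_k\,(T-M),
$$
where $M$, $M_\theta$ and $J_k$ are evaluated at $\{X,t(u);\theta\}$, and $\tilde\Omega(X)$ replaces $\Omega$. At the true $\theta$, the conditional mean of $\phi$ is $O(|u-q(X)|^{k+1})$. When $k=K+1$ it is exactly zero.

Split the sample into $N+2$ folds of equal size. For observations in a given fold, one of the other folds supplies pilot estimates $\tilde\Omega,\tilde q,\tilde\theta$. The remaining $N$ folds supply independent, undersmoothed estimates $\hat q_1,\ldots,\hat q_N$ of $q$. Put
$$
\Phi(O;\theta)=\sum_{j=0}^N\frac{1}{j!}\,\partial_u^j\phi\{O;\tilde q(X),\theta\}\prod_{i=1}^j\{\hat q_i(X)-\tilde q(X)\}. \tag{5}
$$
Let $U_n(\theta)$ be the sample average of (5). Let $\hat\theta$ be a root of $U_n$ nearest to the first pilot $\tilde\theta$, or $\tilde\theta$ itself if there is none. If $(K,k)=(1,2)$, hold $\delta$ at its pilot value and solve only the equations for $\beta$. Appendix A.3 specifies $N$ and the preliminary estimates, which use no knowledge of $Q_0$ beyond $C_0$.

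**Theorem 2.** *Assume (A1)–(A3). Let $k\le K+1$ be finite, and suppose that $k=K+1$ or $(k+1)s>d/2$. If $Q_n\in\mathcal U_{\rho_n}$ and $\rho_n\to0$, however slowly, then under $Q_n$*
$$
\sqrt n\{\hat\beta-\beta(Q_n)\}\rightsquigarrow N(0,V_k).
$$

By a diagonal argument, Theorem 2 bounds $\lim_{\rho\downarrow0}\limsup_n\mathcal R_n(\rho)$ by the right side of (4). Suppose that $(K,s)\ne(\infty,0)$ and that $s\neq d/(2j)$ for every integer $2\le j\le K+1$. Then both theorems apply with
$$
k=\min\big\{K+1,\ \max(1,\lfloor d/(2s)\rfloor)\big\}, \tag{6}
$$
where $d/0=\infty$. **The local minimax variance is therefore $V_k$, with $k$ given by (6).**

The case $K=1$ makes no assumption on the error distribution beyond (A2), and it extends to other links $g$. Write $m_j(x)=E(Y\mid X=x,D=j)$, and let the model be
$$
g\{(1-p)m_0+pm_1\}=a^T\beta,\qquad g(m_1)-g(m_0)=\gamma=b^T\delta .
$$

**Corollary 1.** *Let $K=1$ and assume (A1)–(A2). Let $g$ be the identity link, the log link, or, for binary $Y$, the logit link. If $s>d/4$, the local minimax variance is the semiparametric bound $V_1$. If $s<d/4$, it is $V_{ipw}$, even when $\gamma$ is known.*

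The second statement strengthens Corollary 1 of Sofer et al. (2017). IPW remains optimal, among all estimators, in a much smaller model whose efficiency bound may lie far below $V_{ipw}$.

## 4 The size of the gain at normal errors

In this section $\epsilon\mid X,D\sim N(0,\sigma^2)$ under $Q_0$. The analyst knows this only if $K=\infty$. We drop the subscript 0.

### 4.1 A continued fraction

Define two functions of $x$,
$$
\chi=\frac{(q-p)^2}{q(1-q)},\qquad \tau=\frac{\gamma^2p^2(1-p)^2}{\sigma^2q(1-q)}.
$$
The first measures the cost of weighting, and the second the cost of not knowing $p$. Let $F_m$ be the $m$th convergent of
$$
\cfrac{\chi}{1+\cfrac{\tau/2}{1+\cfrac{\chi}{1+\cfrac{\tau/3}{1+\cfrac{\chi}{1+\cfrac{\tau/4}{1+\cdots}}}}}}\,,
$$
so that $F_0=0$, $F_1=\chi$ and $F_2=\chi/(1+\tau/2)$. If $r\ne1$, the convergents have a limit $F_\infty$, and
$$
F_0<F_2<F_4<\cdots<F_\infty<\cdots<F_5<F_3<F_1 .
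$$
If $r=1$ they all vanish. Put
$$
\Sigma_m=\sigma^2\left[E\left\{\frac{aa^T}{1+\tau+F_m}\right\}\right]^{-1}.
$$

Call a scalar $G$ a *neutral exposure* if it is independent of $Z$ under $Q_0$, if $p_0$ and $b$ do not depend on it, and if $a(X)=(G,1,a_*(Z)^T)^T$. An example is a genetic variant that affects the secondary trait but is unrelated to disease and to the other covariates. The model still allows $p$ to depend on $G$.

**Theorem 3.** *Assume (A1)–(A3) and homoscedastic normal errors under $Q_0$. Let $k\le K+1$ be finite, and put $m=\min(2k-2,\,2K-1)$. Then $\Sigma_1=V_{ipw}$, and the $\beta$ block of $\mathcal I_k$ is $\Sigma_m^{-1}$. Hence $V_k-\Sigma_m$ is positive semidefinite. For a neutral exposure, the diagonal entries of $V_k$ and $\Sigma_m$ for its coefficient both equal*
$$
\frac{\sigma^2}{\operatorname{var}(G)\,E\{(1+\tau+F_m)^{-1}\}}. \tag{7}
$$

Each convergent thus solves a statistical problem. In the normal model, lowering $s$ past $d/4,d/6,\ldots$ moves (7) up through the even convergents, starting from the semiparametric bound. With unrestricted risk, modelling $K=1,2,\ldots$ moments moves (7) down through the odd convergents, starting from IPW. The two sequences have the same limit. So for a neutral exposure, (7) with $m=\infty$ is the local minimax variance in the remaining case $(K,s)=(\infty,0)$.

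### 4.2 The largest possible gain

**Theorem 4.** *Consider laws $Q_0$ with homoscedastic normal errors that satisfy (A1)–(A3), and let $c_K$ be given by (1).*

*(a) Suppose that $s<d/(2K+2)$, or that $(K,s)=(\infty,0)$. Then (4) holds with $V_k$ replaced by $V_{ipw}/c_K$, even if all components of $\theta$ other than $\beta$ are known.*

*(b) In the setting of (a), for every $c<c_K$ there are a ratio $r$, a law $Q_0$ with a neutral exposure, and an estimator of its coefficient with the following property. Along every sequence allowed in Theorem 2, the estimator has the same centred normal limit, and the IPW variance is more than $c$ times the variance of this limit.*

*(c) If $s>d/(2K+2)$, which means $s>0$ when $K=\infty$, then the conclusion of (b) holds for every $c<\infty$.*

For $K=2$ the function in (1) is $1+\lambda/(2+2\lambda+\lambda^2)$, which is largest at $\lambda=\sqrt2$. The single control function (2) therefore yields gains of up to $(1+\sqrt2)/2=1.207\ldots$. For $K=\infty$ the maximizer solves $e^\lambda=1+\lambda+\lambda^2$, giving $\lambda=1.793\ldots$ and $c_\infty=1.298\ldots$. The examples that approach these constants have $r\to\infty$.

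## 5 The type 2 diabetes design

The study analysed by Sofer et al. (2017) has prevalence 8.4%, and 43% of its subjects are cases. As an illustration, take a nearly constant risk with $p=0.084$ and $q=0.43$, a neutral exposure, normal errors, and $|\gamma|=\sigma$. Then $\chi=0.488$ and $\tau=0.024$. The table gives asymptotic variances in units of $\sigma^2/\operatorname{var}(G)$. It evaluates the formulas above and is not a reanalysis of the data.

| Setting | Formula | Value |
|---|---|---|
| Optimally weighted IPW | $1+\tau+\chi$ | 1.513 |
| Control function of Sofer et al., with $p$ known | $1+\chi$ | 1.488 |
| Parametric $\gamma$, nonparametric $p$, $s>d/4$ | $1+\tau$ | 1.024 |
| Parametric $\gamma$, nonparametric $p$, $s<d/4$, any $K$ | at least $1+\tau+F_2$ | at least 1.507 |

The second row is the variance for the estimating function $w(D)\epsilon$. In this design, a correct selection bias model and a moderately smooth risk remove about a third of the IPW variance. Without that smoothness, even known normal errors remove less than one percent.

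## 6 Discussion

The optimality of IPW under an unrestricted disease model extends well beyond the model in which it was first proved. It holds exactly when the selection bias function is known, and up to the factor $1.298\ldots$ when the errors are also known to be homoscedastic and normal. In that setting larger gains need some assumption on the risk, although smoothness suffices.

These gains depend on a correct model for $\gamma$, which the estimator of Sofer et al. does not require. Our results concern independent sampling with known $r$, known $s$ and a nonvanishing $\gamma$. We have not determined the minimax variance at the thresholds $s=d/(2j)$. For $(K,s)=(\infty,0)$ we have determined it only for a neutral exposure, although Theorem 4(a) applies to every contrast. The estimator (5) shows that the bounds are attainable, and its finite sample behaviour remains to be studied.

## Appendix A. Mathematical derivations

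The letter $C$ denotes a constant whose value may change. Integrals over $x$ use counting measure in $G$ and Lebesgue measure in $Z$. A *cell* of side $h$ is one value of $G$ times one cube of the regular grid of mesh $h$.

### A.1 The nuisance directions

**Lemma 1.** *Let $\gamma(x)\neq0$ and $0<t<1$.*

*(a) The matrix $J_k$ has rank $k$ for every finite $k\le K+1$.*

*(b) If $K<\infty$ and $y^TJ_{K+1}(x,t;\theta)=0$, then $y^TM(x,\cdot\,;\theta)$ is constant.*

*(c) Under (A1)–(A3), $\mathcal I_k$ is nonsingular unless $(K,k)=(1,2)$. In that case $\mathcal I_2=\operatorname{diag}(V_{ipw}^{-1},0)$.*

**Proof.** In the normal model, read $\max(k,2)$ for $K$. Let $\mathcal P_K$ be the space of functions $\varphi=y_0+y^TT$. These are the functions that are polynomials of degree at most $K$ in $Y$ for each value of $D$. When $p(x)=t$, the conditional mean of $\varphi$ is $\mathcal N_\varphi(t)/(1-t+rt)$, where
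$$
\mathcal N_\varphi(t)=rt\,E\varphi(1,\mu+\gamma-\gamma t+\epsilon)+(1-t)\,E\varphi(0,\mu-\gamma t+\epsilon).
$$
Since $\gamma\ne0$, the two expectations range independently over all polynomials in $t$ of degree at most $K$. Hence $\mathcal N_\varphi$ ranges over all polynomials of degree at most $K+1$.

The derivatives of $y_0+y^TM$ of orders $0,\ldots,K+1$ at a given $t$ can therefore be prescribed freely, which proves (a). For (b), take $y_0=-y^TM(x,t;\theta)$. Then $\mathcal N_\varphi$ has a zero of order $K+2$ at $t$, so it vanishes identically.

For (c), first let $(K,k)=(1,2)$. By (a), the orthogonal complement of the columns of $J_2$ is a line. It is spanned by the coefficient vector $y$ of $w(D)(Y-\mu)$, because the mean of this function is zero for all $t$ and $\delta$. Thus $P_2=yy^T/(y^T\Omega y)$ and $y^TM_\theta=(E(w\mid X)a^T,\,0)$, which gives the formula.

In the other cases, suppose that $v^T\mathcal I_kv=0$. By (3), $M_\theta v$ lies in the column space of $J_k$ for almost every $x$. If $k=1$, compare first coordinates. That of $M_\theta v$ is zero and that of $\partial_tM$ is not, so $M_\theta v=0$. By (A1), $v=0$.

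Now let $K\ge2$, and use a dot for the derivative in direction $v$. For every fixed $\varphi$ with $\mathcal N_\varphi\equiv0$ at $\theta_0$, the conditional mean of $\varphi$ has derivative zero in direction $v$. The IPW function gives $\dot\mu=0$. The function (2) then gives
$$
\gamma\dot\gamma\,p(1-p)+\dot\kappa_2=0,
$$
so (A3) forces $\dot\kappa_2=0$ and $\dot\gamma=0$.

Suppose that $j\ge3$ is the least index with $\dot\kappa_j\ne0$. The leading terms of $\mathcal N_{wY^j}$ cancel, so its degree is at most $j$. It therefore equals $\mathcal N_{\varphi'}$ for some $\varphi'\in\mathcal P_{j-1}$. The conditional mean of $wY^j-\varphi'$ has derivative $E(w\mid X)\dot\kappa_j\neq0$, a contradiction. Hence $v=0$. ∎

### A.2 Proof of Theorem 1

We use the following form of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that laws $\bar Q_{n,u}$, $u\in\mathbb R$, satisfy
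$$
\log\frac{d\bar Q_{n,u}}{d\bar Q_{n,0}}=u\,\Xi_n-\tfrac12u^2\varsigma^2+o_p(1),\qquad \Xi_n\rightsquigarrow N(0,\varsigma^2), \tag{8}
$$
under $\bar Q_{n,0}$, with $\varsigma>0$. Let the target be $\psi_0+u\dot\psi/\sqrt n$. Then, for any estimators, the supremum over finite sets of $u$ of the lower limit of the maximum risk is at least $E\ell\{N(0,\dot\psi^2/\varsigma^2)\}$.

Each $\bar Q_{n,u}$ below is a mixture of laws $Q^n$ with $Q\in\mathcal U_\rho$, all having the same parameter $\theta_u=\theta_0+uv/\sqrt n$. The risk under such a mixture is at most the supremum of the risk over $\mathcal U_\rho$. The density of $X$ is always $f_0$.

*Step 1: conditional submodels.* For $(t,\theta)$ near $(p_0(x),\theta_0)$, we need a conditional law of $(D,Y)$ in the model with risk $t$ and parameter $\theta$. Write $L(O;t,\theta)$ for its density with respect to $Q_0(\cdot\mid x)$.

In the normal model, $L$ is the likelihood ratio. For $K<\infty$, fix a large truncation level $y_*$, let $T_*=T\,1(|Y|\le y_*)$, and put
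$$
L=1+\{M(x,t;\theta)-M(x,p_0(x);\theta_0)\}^T\zeta,\qquad
\zeta=\operatorname{cov}_0(T_*,T\mid x)^{-1}\{T_*-E_0(T_*\mid x)\}.
$$
By (A2), $\zeta$ is bounded, and $E_0(\zeta\zeta^T\mid x)\to\Omega_0^{-1}$ uniformly as $y_*\to\infty$. Also $E_0(\zeta\mid x)=0$, and $E_0(\zeta T^T\mid x)$ is the identity. So $L$ is a density under which $T$ has mean $M(x,t;\theta)$, as required.

In both cases, $L$, $1/L$ and the derivatives of $L$ up to order $k+1$ are bounded on a fixed neighbourhood by an envelope $\mathcal E(O)\ge1$ whose conditional moments of each order are bounded in $x$. One may take a constant for $K<\infty$, and $Ce^{C|Y|}$ in the normal model.

Fix $v$ and smooth functions $\alpha_1(x),\ldots,\alpha_k(x)$. For $0\le y\le1$, define
$$
S(O;y)=v^T\partial_\theta L+\sum_{j=1}^k\alpha_j(X)\,y^j\,\frac{\partial_t^jL}{j!},
$$
with derivatives taken at $(p_0(X),\theta_0)$.

If $k=1$, the smooth parametric submodel with $p=p_0+u\alpha_1/\sqrt n$ and $\theta=\theta_u$ satisfies (8) with $\varsigma^2=E_0S(O;1)^2$, and we go to Step 4. Assume now that $k\ge2$ and $ks<d/2$.

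*Step 2: priors on the risk.* Choose $\eta>0$ with $(1+\eta)ks<d/2$. Put $h^{-1}=\lceil n^{(1+\eta)/d}\rceil$ and $\omega=h^s/\log n$. Then
$$
nh^d\to0,\qquad \omega h^{-s}\to0,\qquad \sqrt n\,\omega^k\to\infty .
$$
Let $B$ be a smooth function with $0\le B\le1$, supported in the interior of the unit cube. Let $B_R$ be its rescaled copy on a cell $R$ of side $h$ and centre $x_R$. Set
$$
p=p_0+\omega\sum_R\xi_RB_R,\qquad |\xi_R|\le1 .
$$
Since $\|p-p_0\|_{C^s}\le C\omega h^{-s}\to0$, all the laws defined by $L\{O;p(X),\theta_u\}$ lie in $\mathcal U_\rho$ for large $n$.

Let $\Pi_0$ be uniform on $[-1,1]$. Choose polynomials $W_1,\ldots,W_k$ with $\int W_j(\xi)\xi^i\,d\Pi_0=1(i=j)$ for $0\le i\le k$. Draw the $\xi_R$ independently from the laws $\Pi_{R,u}$ given by
$$
\frac{d\Pi_{R,u}}{d\Pi_0}(\xi)=1+\frac u{\sqrt n}\sum_{j=1}^k\frac{\alpha_j(x_R)}{\omega^j}W_j(\xi).
$$
The right side is $1+O(n^{-1/2}\omega^{-k})$, so it is a probability density for large $n$. For $1\le j\le k$, it shifts the $j$th moment of $\omega\xi_R$ by exactly $u\alpha_j(x_R)/\sqrt n$. Let $\bar Q_{n,u}$ be the resulting law of the sample.

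*Step 3: the likelihood ratio.* Condition on $X_1,\ldots,X_n$, and let $n_R$ be the number of them in $R$. The mixture likelihood is the product, over occupied cells, of
$$
\Lambda_{R,u}=\int\Psi_R(\omega\xi,\theta_u)\,d\Pi_{R,u}(\xi),\qquad
\Psi_R(\Delta,\theta)=\prod_{X_i\in R}L\{O_i;\,p_0(X_i)+\Delta B_R(X_i),\,\theta\}.
$$
The functions $\Psi_R$ and $1/\Psi_R$, and the derivatives of $\Psi_R$ up to order $k+1$, are bounded by $\mathcal E_R=C^{n_R}\prod_{X_i\in R}\mathcal E(O_i)$. Write
$$
\Lambda_{R,u}-\Lambda_{R,0}=\int\{\Psi_R(\omega\xi,\theta_u)-\Psi_R(\omega\xi,\theta_0)\}\,d\Pi_0+\int\Psi_R(\omega\xi,\theta_u)\,d(\Pi_{R,u}-\Pi_0).
$$
Expand the first integrand in $\theta$, and the second to order $k$ in $\Delta$. The remainder in the second integral is $O(\omega^{k+1}\cdot n^{-1/2}\omega^{-k}\mathcal E_R)$. Since $n^{-1/2}=o(\omega)$,
$$
\Lambda_{R,u}-\Lambda_{R,0}=\frac u{\sqrt n}\{S_R+O(\omega\mathcal E_R)\},\qquad
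S_R=v^T\partial_\theta\Psi_R(0,\theta_0)+\sum_{j=1}^k\alpha_j(x_R)\frac{\partial_\Delta^j\Psi_R(0,\theta_0)}{j!}.
$$
Moreover $|S_R|\le C\mathcal E_R$, $\Lambda_{R,0}=1+O(\omega\mathcal E_R)$, and $1/\mathcal E_R\le\Lambda_{R,0}\le\mathcal E_R$. Therefore
$$
Z_R:=\frac{\Lambda_{R,u}}{\Lambda_{R,0}}-1=\frac u{\sqrt n}\{S_R+O(\omega\mathcal E_R^3)\}. \tag{9}
$$
Under $\bar Q_{n,0}$, given the covariates, the $Z_R$ are independent with mean zero. Each fixed moment of $\mathcal E_R$ is at most $C^{n_R}$.

Cells with several observations are negligible, because
$$
E\sum_RC^{n_R}1(n_R\ge2)\le Ch^{-d}\sum_{j\ge2}\frac{(Cnh^d)^j}{j!}=O(n^2h^d)=o(n).
$$
If $R$ contains only $X_i$, then $S_R=S\{O_i;B_R(X_i)\}+O(h\mathcal E_R)$. As $h\to0$, the position of $X$ within its cell becomes uniform and independent of $X$. The law of large numbers and (9) now give, in probability,
$$
\sum_RE(Z_R^2\mid X_1,\ldots,X_n)\to u^2\varsigma^2,\qquad \varsigma^2=\int_{[0,1]^d}E_0S\{O;B(z)\}^2\,dz .
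$$
Likewise $\sum_RE(|Z_R|^j\mid X_1,\ldots,X_n)=O_p(n^{1-j/2})$ for $j=3,4$.

Hence $\max_R|Z_R|\to0$ and $\sum_RZ_R^2\to u^2\varsigma^2$ in probability, and Lyapunov's theorem gives $\sum_RZ_R\rightsquigarrow N(0,u^2\varsigma^2)$. Let $\Xi_n$ be $n^{-1/2}\sum_RS_R$ minus its conditional mean. By (9), $\sum_RZ_R-u\Xi_n$ has conditional mean zero and conditional variance $O_p(\omega^2)$. Expanding $\sum_R\log(1+Z_R)$ proves (8).

*Step 4: optimization.* We have the lower bound with variance $(l^Tv_\beta)^2/\varsigma^2$, where $v_\beta$ is the $\beta$ part of $v$. As $B$ increases to 1, $\varsigma^2$ tends to $E_0S(O;1)^2$. Put
$$
y(x)=M_\theta v+\sum_{j=1}^k\alpha_j(x)\,\partial_t^jM/j!.
$$
For $K<\infty$ we have $S(O;1)=y^T\zeta$, so $E_0S(O;1)^2\to E_0(y^T\Omega_0^{-1}y)$ as $y_*\to\infty$. In the normal model, $S(O;1)$ is a centred element of $\mathcal P_{\max(k,2)}$ whose conditional covariance with $T$ is $y$. Its second moment is then exactly $E_0(y^T\Omega_0^{-1}y)$.

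By (3), the infimum of this quantity over the $\alpha_j$ is $v^T\mathcal I_kv$. Smooth functions suffice, since the minimizers are continuous. Taking $v=\mathcal I_k^{-1}(l^T,0)^T$ proves (4). Optimizing instead over $v=(v_\beta^T,0)^T$ proves the last statement of the theorem, and also the case $(K,k)=(1,2)$. ∎

### A.3 Proof of Theorem 2

*Pilot estimates.* Compute the sample mean and covariance of $T$ in each cell of side $1/\lceil\log n\rceil$. Under $Q_n$, these converge in probability, uniformly in $x$, to $E_0(T\mid x)$ and $\Omega_0(x)$. This follows from continuity, Chebyshev's inequality and a union bound.

We thus have $\tilde\Omega$, and uniformly consistent estimates of $q_0$, $\mu_0$, $\gamma_0$ and the conditional central moments of $Y$. Least squares on $a$ and $b$, together with averages of the central moments, gives a consistent $\tilde\theta$. If $k=K+1$, take this estimate of $q_0$ as $\tilde q$ and put $N=0$. For $k\le K$ we use the next lemma.

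**Lemma 2.** *Let $s>0$, $0<\eta<1$, $h^{-1}=\lceil n^{(1-\eta)/d}\rceil$ and $\eta'=\min\{(1-\eta)s/d,\ \eta/3\}$. From a fold of size $n'$ proportional to $n$, one can construct a uniformly bounded estimate $\hat q$ such that, uniformly over $\mathcal U_\rho$ for small $\rho$:*

1. *$\|\hat q-q\|_\infty\le Cn^{-\eta'}$ with probability tending to one;*
2. *$\|E\hat q-q\|_\infty\le Ch^s$;*
3. *$\operatorname{var}\big(\int g\hat q\big)\le Cn^{-1}\int g^2$ for every square integrable $g$.*

**Proof.** Take an orthonormal basis of the polynomials of degree at most $\lfloor s\rfloor$ on the unit cube, and let $e(x)$ be its rescaling to a cell $R$ of side $h$. Put
$$
\Gamma=\frac1{n'h^d}\sum_{X_i\in R}e(X_i)e(X_i)^T,\qquad \upsilon=\frac1{n'h^d}\sum_{X_i\in R}e(X_i)D_i .
$$
Project $(\Gamma,\upsilon)$ onto the compact convex set on which the eigenvalues of $\Gamma$ lie in $[1/(2C_0),2C_0]$ and $|\upsilon|\le2C_0$. Using the projected values, set $\hat q=e^T\Gamma^{-1}\upsilon$ on $R$. This is a bounded Lipschitz function of the original $(\Gamma,\upsilon)$.

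The eigenvalues of $E\Gamma$ lie in $[1/C_0,C_0]$. By Bernstein's inequality, in all cells at once, $\Gamma$ and $\upsilon$ are within $n^{-\eta/3}$ of their means, outside an event whose probability decays faster than any power of $n$. The fit based on the means reproduces polynomials, so it is within $Ch^s$ of $q$. This proves property 1.

The event that the eigenvalue bounds hold depends only on the covariates. On that event $|\upsilon|\le2C_0$ by the Cauchy–Schwarz inequality, so the projection has no effect. The fit is then linear in the $D_i$, has weights with bounded absolute sum, and reproduces polynomials. Its conditional bias is $O(h^s)$, which proves property 2.

Replacing one observation changes $\hat q$ in at most two cells, by at most $C/(nh^d)$. If $R(X)$ is the cell containing $X$, then $E\big(\int_{R(X)}|g|\big)^2\le Ch^{2d}\int g^2$. The Efron–Stein inequality bounds the variance in property 3 by $Cn(nh^d)^{-2}h^{2d}\int g^2$, as claimed. ∎

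For $k\le K$, choose $\eta$ with $(1-\eta)(k+1)s>d/2$, and then $N$ with $(N+1)\eta'>1/2$. Construct $\tilde q,\hat q_1,\ldots,\hat q_N$ by Lemma 2.

Write $\theta_n,p_n,q_n,f_n$ for the components of $Q_n$. We work on the event that the pilots are close to their limits, whose probability tends to one. On this event, Lemma 1(a) and compactness bound every derivative of $\phi$ used below by $C(1+|T|)$. Fix an evaluation fold, and let $\mathcal B$ be the mean of $\Phi(O;\theta_n)$ given all the other folds.

*Step 1: $\mathcal B=o_p(n^{-1/2})$.* Put
$$
H(x,u)=E\{\phi(O;u,\theta_n)\mid X=x\}=M_\theta^TP_k\big[M\{x,p_n(x);\theta_n\}-M\{x,t(u);\theta_n\}\big].
$$
If $k=K+1$, Lemma 1(b) gives $H=0$, so $\mathcal B=0$. For $(K,k)=(1,2)$ this remains true with $\delta$ at its pilot value, because $\phi$ is then a function of $X$ times $w(D)(Y-\mu)$.

Let $k\le K$. A Taylor expansion about $t(u)$ and the identity $P_kJ_k=0$ give
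$$
|H(x,u)|\le C|u-q_n(x)|^{k+1}.
$$
The coefficients $H_j(x)=\partial_u^jH\{x,\tilde q(x)\}/j!$ are bounded. Since $\partial_uH$ vanishes at $u=q_n(x)$, we also have $\|H_1\|_\infty=o_p(1)$. Now
$$
\mathcal B=\int\sum_{j=0}^NH_j\prod_{i=1}^j(\hat q_i-\tilde q)\,f_n .
$$
Condition on the pilot fold, and let $\bar q=E\hat q_i$. By independence of the $\hat q_i$ and Taylor's theorem,
$$
E\mathcal B=\int\sum_{j=0}^NH_j(\bar q-\tilde q)^jf_n
=\int H(x,\bar q)f_n+O(\|\bar q-\tilde q\|_\infty^{N+1}).
$$
This is $O_p(h^{(k+1)s}+n^{-(N+1)\eta'})=o_p(n^{-1/2})$.

For each $i$, $\mathcal B$ equals $\int g_i\hat q_i$ plus a term free of $\hat q_i$, where $g_i$ depends only on the other folds. Every term of $g_i$ is bounded, and contains either $H_1$ or a factor $\hat q_{i'}-\tilde q$. So $E\int|g_i|^2=o_p(1)$. The Efron–Stein inequality across folds and property 3 give, for each coordinate,
$$
\operatorname{var}(\mathcal B)\le\frac Cn\sum_{i=1}^NE\int|g_i|^2=o_p(n^{-1}).
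$$

*Step 2: the limit of $U_n(\theta_n)$.* Let $\phi_0$ be $\phi$ evaluated at $(q_0,\theta_0,\Omega_0)$. Uniform consistency gives $|\Phi(O;\theta_n)-\phi_0(O)|\le o_p(1)(1+|T|)$. Apply Chebyshev's inequality within each fold, given the other folds, and use Step 1. This yields
$$
\sqrt n\,U_n(\theta_n)=n^{-1/2}\sum_{i=1}^n\{\phi_0(O_i)-E_{Q_n}\phi_0\}+o_p(1).
$$
The variance of $\phi_0$ under $Q_n$ tends to $E_0(M_\theta^TP_k\Omega_0P_kM_\theta)=\mathcal I_k$, and its fourth moment is bounded. Hence $\sqrt n\,U_n(\theta_n)\rightsquigarrow N(0,\mathcal I_k)$.

*Step 3: the root.* We have $E_0\,\partial_\theta\phi_0=-\mathcal I_k$. The derivative bounds and the law of large numbers give, uniformly near $\theta_0$,
$$
\partial_\theta U_n(\theta)=-\mathcal I_k+O_p(|\theta-\theta_0|)+o_p(1).
$$
With probability tending to one, the map $\theta\mapsto\theta+\mathcal I_k^{-1}U_n(\theta)$ is therefore a contraction of the ball of radius $n^{-1/4}$ about $\theta_n$. So $U_n$ has a root in that ball, and the root nearest to $\tilde\theta$ is consistent. Expanding $U_n(\hat\theta)=0$ gives
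$$
\sqrt n(\hat\theta-\theta_n)=\mathcal I_k^{-1}\sqrt n\,U_n(\theta_n)+o_p(1).
$$
For $(K,k)=(1,2)$, the same argument applies to the $\beta$ block. ∎

### A.4 Proof of Corollary 1

For the identity link, apply Theorems 1 and 2 with $k=1$ if $s>d/4$, and with $k=2$ if $s<d/4$.

For the other links, write $\mu=g^{-1}(a^T\beta)$. The equations $(1-t)m_0+tm_1=\mu$ and $g(m_1)-g(m_0)=\gamma$ have a unique solution, which is smooth in $(t,\mu,\gamma)$. So $M$ is again smooth, and least squares on the link scale gives the pilot $\tilde\theta$. The proofs of the two theorems use nothing else about $M$ except Lemma 1.

For $K=1$, Lemma 1 follows once $J_2$ has rank two. The orthogonal complement of its columns is then spanned by the coefficient vector of the IPW function, which gives (b), and (c) follows as before.

To check the rank, put $u(t)=tm_1$. Then
$$
(1-t+rt)\,(1,M^T)=(1-t+rt,\ rt,\ ru,\ \mu-u).
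$$
This vector and its first two derivatives are linearly independent exactly when $u''\ne0$, and their independence is equivalent to $J_2$ having rank two.

For the log link, $u=\mu te^\gamma/(1-t+te^\gamma)$, so $u''\ne0$ when $\gamma\ne0$. For the logit link, the inverse function of $u(t)$ is
$$
t=u+\frac{(1-\mu)u}{u+e^\gamma(\mu-u)}.
$$
Its first derivative is positive, and its second derivative is nonzero when $\gamma\ne0$. So $u''\neq0$ here too. ∎

### A.5 Proof of Theorem 3

Fix $x$. Under $Q_0$, the variable $U=\epsilon/\sigma$ is standard normal and independent of $D$. Let $L$ be the likelihood ratio of the normal model at risk $t$ and parameter $\theta_0$. Then
$$
\partial_\mu M=\operatorname{cov}(T,U/\sigma),\qquad \partial_t^jM=\operatorname{cov}(T,\partial_t^jL).
$$
If a centred variable has covariance $y$ with $T$, then $y^T\Omega^{-1}y$ is the squared norm of its projection on $\mathcal P_K$. By (3), the quantity $\iota=\sigma^2(\partial_\mu M)^TP_k\,\partial_\mu M$ is therefore the squared distance from $U$ to the span of the projections of $1,\partial_tL,\ldots,\partial_t^kL$ on $\mathcal P_K$. Including the constant is harmless, since the other variables are centred.

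Put $z=-\gamma(t-p)/\sigma$ and $A=-\sigma(D-p)/\{\gamma p(1-p)\}$. Then $\operatorname{var}A=1/\tau$, and $\bar A=EA$ satisfies $\bar A^2=\chi/\tau$. A direct calculation gives
$$
L=\frac{1-p+rp}{1-t+rt}\,(1+zA)\,e^{zU-z^2/2}.
$$
The first factor is nonrandom, so it does not change the span of the derivatives of orders $0,\ldots,k$. In terms of the Hermite polynomials $\mathrm{He}_j$, this span is generated by 1 and
$$
\frac{\mathrm{He}_j(U)}{j!}+A\,\frac{\mathrm{He}_{j-1}(U)}{(j-1)!},\qquad j=1,\ldots,k .
$$
Projection on $\mathcal P_K$ deletes the Hermite polynomials of degree above $K$. Since $E(\mathrm{He}_i\mathrm{He}_j)=j!\,1(i=j)$,
$$
\iota=\min_{\alpha_0,\ldots,\alpha_k}\sum_{j=0}^K\frac1{j!}\left[\{\alpha_j-1(j=1)+\bar A\alpha_{j+1}\}^2+\frac{\alpha_{j+1}^2}{\tau}\right],
$$
where $\alpha_j=0$ for $j>k$.

Minimize from the last variable backwards, using $\min_\alpha\{(y+\bar A\alpha)^2+c\alpha^2\}=y^2/(1+\bar A^2/c)$. For $j\ge1$, the terms with index at least $j$ reduce to $\{\alpha_j-1(j=1)\}^2/(j!\,\nu_j)$, where
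$$
\nu_j=1+\frac{\chi}{1+\tau/\{(j+1)\nu_{j+1}\}}. \tag{10}
$$
The recursion starts from $\nu_k=1$ if $k\le K$, and from $\nu_K=1+\chi$ if $k=K+1$. In both cases $\nu_1=1+F_m$. Finally, choose $\alpha_0=-\bar A\alpha_1$. This leaves
$$
\iota=\min_{\alpha_1}\left\{\frac{\alpha_1^2}\tau+\frac{(\alpha_1-1)^2}{\nu_1}\right\}=\frac1{1+\tau+F_m}.
$$
Thus the $\beta$ block of $\mathcal I_k$ is $\Sigma_m^{-1}$. The case $(K,k)=(1,2)$ and Lemma 1(c) give $\Sigma_1=V_{ipw}$. The inequality for $V_k$ follows from the formula for a block inverse.

A shift of $Y$ acts on $T$ by an invertible affine map. Hence the conditional information for $(\mu,\gamma,\kappa_2,\ldots)$ depends on $x$ only through $p$ and $\gamma$. For a neutral exposure it is a function of $Z$. Replace $G$ by $G-EG$, which leaves its coefficient unchanged. That coefficient is then orthogonal in $\mathcal I_k$ to all other parameters, which proves (7).

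It remains to verify the convergence stated before the theorem. Let $r\ne1$. The ordering of the convergents holds for any continued fraction with positive terms. All partial numerators are at most $c=\max(\chi,\tau)$. For $0<c'\le c$, the map $y\mapsto c'/(1+y)$ sends $(0,c]$ into itself and contracts logarithmic distances by the factor $c/(1+c)$. Therefore, for $m\ge1$,
$$
|\log(F_{m+1}/F_m)|\le\{c/(1+c)\}^{m-1}\log(1+c).
$$
So $F_m\to F_\infty$, and $\Sigma_m\to\Sigma_\infty$ by dominated convergence. ∎

### A.6 Proof of Theorem 4

*(a)* First let $K<\infty$, so that Theorem 1 applies with $k=K+1$. Put $\lambda=\tau/(1+\chi)$ and $y_j=(1+\chi)/\nu_j$. Then $y_K=1$, and (10) gives
$$
\nu_j\ge\frac{1+\chi}{1+\tau/\{(j+1)\nu_{j+1}\}},\qquad\text{that is,}\qquad y_j\le1+\frac{\lambda\,y_{j+1}}{j+1}. \tag{11}
$$
Iterating, $y_1\le\sum_{j=1}^K\lambda^{j-1}/j!=\{e_K(\lambda)-1\}/\lambda$. Hence, at every $x$,
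$$
\frac{1+\tau+\chi}{1+\tau+F_{2K-1}}=\frac{1+\lambda}{\lambda+1/y_1}\le\Big(1+\frac1\lambda\Big)\Big(1-\frac1{e_K(\lambda)}\Big)\le c_K . \tag{12}
$$
It follows that $\Sigma_{2K-1}-V_{ipw}/c_K$ is positive semidefinite. Theorems 1 and 3 give the claim.

For $(K,s)=(\infty,0)$, Theorem 1 applies with every finite $k$. So the lower bound holds with $\lim_k\Sigma_{2k-2}=\Sigma_\infty$. This matrix is also the limit of $\Sigma_{2K-1}$ as $K\to\infty$, and $c_K\uparrow c_\infty$. Hence $\Sigma_\infty-V_{ipw}/c_\infty$ is positive semidefinite.

*(b)* Let $G\in\{0,1\}$ and $Z$ be independent and uniform under $Q_0$, and take $a=(G,1)^T$ and $b=1$. If $p_0\equiv1/2$, then $\chi=(r-1)^2/(4r)$. Every pair of positive numbers $(\chi,\tau)$ thus arises from some $r>1$ and some $\gamma/\sigma$.

Let $K<\infty$. Fix $\lambda$, and let $\chi\to\infty$ with $\tau=\lambda(1+\chi)$. The two sides of the first inequality in (11) differ by at most 1, while both grow in proportion to $\chi$. The first inequality in (12) therefore becomes an equality in the limit. So we can choose $r$ and $\gamma/\sigma$ for which the ratio in (12) exceeds $c$.

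Now replace $p_0$ by $1/2+\eta z_1$ for a small $\eta>0$. Conditions (A1)–(A3) hold. By continuity, the ratio of the variances (7) for $m=1$ and $m=2K-1$ still exceeds $c$. Theorem 2 with $k=K+1$ supplies the estimator.

For $K=\infty$, choose a finite $K'$ with $c_{K'}>c$. Use the estimator for $\mathcal M(K',0)$, a model that contains the normal model.

*(c)* Take $k$ from (6). Then $k$ is finite, $k\le K$ and $(k+1)s>d/2$, so Theorem 2 applies. In the example of (b), let $\tau\to\infty$ with $\chi/\tau$ fixed. By (10),
$$
\nu_k=1,\qquad \nu_j\le1+(j+1)(\chi/\tau)\,\nu_{j+1},
$$
so $\nu_1$ stays bounded. The variance ratio $(1+\tau+\chi)/(\tau+\nu_1)$ then tends to $1+\chi/\tau$, which can be made arbitrarily large. Perturb $p_0$ as in (b) to obtain (A3). ∎
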